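# Finite-Sample Convergence of Hebbian/Anti-Hebbian Learning with Nonlinear Neurons

Claude

*Autonomous unpublished manuscript*

## Abstract

We analyze online Hebbian/anti-Hebbian learning with nonlinear neurons as stochastic gradient descent ascent on a nonsmooth, nonconvex-concave objective. We give what are, to our knowledge, the first finite-sample guarantees for these rules. They hold with one Markovian sample per step and require no smoothness of the neurons, only bounded activities that settle near a maximizer of the network's score. Let $\tau$ be the ratio of the Hebbian to the anti-Hebbian learning rate, and let $\mu$ be the anti-Hebbian weight decay. For $\tau<\mu$, the average equilibrium gap over $N$ samples is $\tilde O(N^{-1/2})$. For $\tau>\mu$, the worst-case gap has a floor of order exactly $\tau-\mu$. Without decay, a vanishing ratio gives $\tilde O(N^{-1/3})$, and this covers Földiák's learning rule of 1990. With hard constraints on the Hebbian weights, as in the correlation game, the gap is $O(1/\log N)$, and a rate that is only polylogarithmic is unavoidable in general.

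## 1 Introduction

Networks with Hebbian excitation and anti-Hebbian inhibition are a standard model of unsupervised learning by local rules (Földiák, 1990). Feedforward synapses tune each neuron to the inputs that activate it, while lateral synapses and thresholds push different neurons toward different features. With nonlinear neurons, these networks perform sparse coding, clustering and nonnegative factorization (Pehlevan and Chklovskii, 2014; Seung and Zung, 2017; Obeid et al., 2019).

Whether this learning converges has remained open. Seung and Zung (2017) point out that the dynamics may cycle. Luther et al. (2019) observe convergence when inhibition adapts faster than excitation, and failures otherwise. Luther and Seung (2022) treat convergence as an empirical question. Lipshutz and Lipshutz (2026) analyze the mean dynamics of the linear network, and name online rates and nonnegative networks as directions for further work.

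Our setting parallels the one that Dong et al. (2022) studied for actor-critic methods. They read two interacting learners as stochastic gradient descent ascent (SGDA) on one primal-dual objective, assume curvature on the dual side only, and track the envelope function together with the dual gap along a Markovian trajectory. Here the lateral weights are the dual variables, and their decay provides the Polyak-Łojasiewicz inequality. Their analysis also needs a Lipschitz gradient, which these networks lack. We rely instead on joint convexity of the coupling term, and compare that term with a running average of its past tangent planes. No theorem of Dong et al. is invoked.

In this paper, we determine when a fixed ratio of learning rates suffices for the whole class: the anti-Hebbian weights must forget at least as fast as the Hebbian weights. The threshold does not depend on the data or on the nonlinearity. Strictly below it the rate is $\tilde O(N^{-1/2})$. Above it we prove matching upper and lower bounds on the gap that persists.

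The same argument extends to rules with no anti-Hebbian decay, to Földiák's activity-gated rule, and to constrained Hebbian weights.

## 2 Related Works

**Analysis of Hebbian/Anti-Hebbian Networks.**

| | Neurons | Dynamics | Ratio | Guarantee |
|---|---|---|---|---|
| (1) | Linear | Mean ODE | $\tau\le 1/2$ | Local stability |
| (2) | Linear | Mean ODE | $\tau\to0$ | Global, asymptotic |
| (3) | Linear | Mean ODE | $\tau=1/2$ | Global, asymptotic |
| This work | Nonlinear, bounded | Online, Markov | Any $\tau<1/2$ | Gap $\tilde O(N^{-1/2})$ |

*Table 1: Results for similarity matching, where $\mu=1/2$. (1) Pehlevan et al. (2018); (2) Centorrino et al. (2025); (3) Lipshutz and Lipshutz (2026).*

The minimax reading of these networks is due to Pehlevan et al. (2018) and Seung and Zung (2017). The value $1/2$ first appeared in the linear stability analysis of the former. The linear results identify the limit as the principal subspace. Ours concern equilibria and make no claim of global optimality. Chou and Wang (2020) prove finite-sample bounds for a single linear neuron.

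**Optimization Methods for Nonconvex Minimax Problems.** Standard guarantees for descent ascent assume smoothness (Seung, 2019; Lin et al., 2020) or weak convexity in the minimizing variable (Boţ and Böhm, 2023), and their step sizes depend on the corresponding constants. For rectified neurons these constants blow up as the lateral matrix becomes singular. For binary neurons they can be infinite. Shi and Luo (2026) treat nonsmooth problems with algorithms built on a smoothed objective, whereas we must analyze the rule as it stands.

**Averaged Models.** Averaging past surrogates is the basis of stochastic majorization-minimization (Mairal, 2013), including with Markovian data (Lyu et al., 2020). Our boundary case $\tau=\mu$ is close to that setting. In our proof the averaging rate is a free parameter, and it plays the role of a multiplier in the sense of Zames and Falb (1968). The lagged conditioning follows Bhandari et al. (2018). The bound on Lagrange multipliers is a drift argument as in Neely (2010). The choice of scale in Appendix D is in the spirit of Dorronsoro (1985).

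## 3 Preliminaries

A network receives an input $x$ in a standard Borel space and produces an activity $y$ in a compact metric space $\mathcal Y$. Its weights are $z=(W,M)\in\mathcal C\times\mathcal K$, where $\mathcal C$ and $\mathcal K$ are closed convex subsets of Euclidean spaces. Matrices carry the Frobenius norm. The score of an activity is the affine function
$$\ell_{x,y}(z)=\langle W,u(x,y)\rangle-\langle M,v(x,y)\rangle-\phi(x,y).$$
The Hebbian term $u$, the anti-Hebbian term $v$ and the penalty $\phi$ are measurable in $x$ and continuous in $y$.

Let $\kappa$ be the stationary law of the input. Put $\psi(z,x)=\max_y\ell_{x,y}(z)$ and $\Psi(z)=\mathbb E_{x\sim\kappa}\psi(z,x)$. Both are jointly convex in $(W,M)$. Given a regularizer $f$ and a decay $\mu\ge0$, the primal-dual problem is
$$\min_{W\in\mathcal C}\max_{M\in\mathcal K}\ L(W,M)=f(W)-\tfrac\mu2\|M\|^2-\Psi(W,M).\tag{1}$$

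This formulation contains two main families.

- **Similarity matching.** Take $u=yx^\top$, $v=\frac12yy^\top$, $f=\frac12\|W\|^2$ and $\mu=\frac12$, with no constraints on the weights. The set $\mathcal Y=[0,y_{\max}]^k$ gives saturating rectifiers. An $\ell_1$ penalty gives soft thresholds, and an entropic penalty gives sigmoids.
- **The correlation game.** Take $u=yx^\top$ and $v=\frac12(yy^\top-\Sigma)$, where the target $\Sigma$ has positive entries. Both weight matrices are entrywise nonnegative, and $f$ is a convex quadratic that models synaptic competition. The original game has $\mu=0$, and a softened version has $\mu>0$.

A *response* is a probability kernel $R(dy\mid x)$. Write $U_R$, $V_R$ and $\ell_R$ for the means of $u$, $v$ and $\ell_{x,y}$ under $\kappa(dx)R(dy\mid x)$. Then $\Psi=\max_R\ell_R$.

## 4 SGDA for Hebbian/Anti-Hebbian Networks

> **Algorithm 1** (Online Hebbian/anti-Hebbian learning)
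>
> **Input:** $z_0\in\mathcal C\times\mathcal K$ and learning rates $0<\eta_W\le\eta_M\le1$.
>
> For $t=0,\dots,N-1$:
> 1. Receive $x_t$ and let the activity settle at $y_t$.
> 2. $W_{t+1}=\Pi_{\mathcal C}\big(W_t+\eta_W[u(x_t,y_t)-\nabla f(W_t)]\big)$.
> 3. $M_{t+1}=\Pi_{\mathcal K}\big(M_t+\eta_M[v(x_t,y_t)-\mu M_t]\big)$.

Here $\Pi$ is Euclidean projection. If $y_t$ maximizes the score, then $(u,-v)$ is a subgradient of $\psi(\cdot,x_t)$ at $z_t$, so the algorithm is SGDA on (1). It uses no batches, momentum or added noise.

We write $\tau=\eta_W/\eta_M$. For similarity matching this is the parameter $\tau$ of Pehlevan et al. (2018).

## 5 Convergence Analysis

We begin with the assumptions. The first expresses that neural activity equilibrates faster than synapses change.

**Assumption 5.1 (Settled activity).** For some $\epsilon\in[0,1]$ and all $t$, $\ell_{x_t,y_t}(z_t)\ge\psi(z_t,x_t)-\epsilon$.

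In similarity matching, $M_0\succeq0$ implies $M_t\succeq0$. For convex $\mathcal Y$ and $\phi$, the assumption then asks only for the solution of a concave maximization. For nonconcave scores it is an idealization, since recurrent dynamics may stop at a local maximum.

**Assumption 5.2 (Regularizers).** The function $f$ is convex with a $1$-Lipschitz gradient, and $0\le\mu\le1$.

The constant $1$ is a normalization. If $\nabla f$ is $a$-Lipschitz, rescaling $W$ replaces $\eta_W$ by $a\eta_W$.

**Assumption 5.3 (Boundedness).** A constant $G\ge1$ bounds $\|u\|$, $\|v\|$, $|\phi|$, $\|\nabla f(0)\|$, and all $\|W_t\|$ and $\|M_t\|$.

Lemma A.1 derives the bound on the weights from bounded inputs and activities, even when $M$ has no decay.

**Assumption 5.4 (Geometric mixing).** Let $\mathcal F_t$ be generated by $(x_j,y_j)_{j\le t}$. There are $\xi>0$ and $\rho\in(0,1)$ such that, for $t\ge j\ge1$, the law of $x_t$ given $\mathcal F_{t-j}$ is within total variation $\xi\rho^j$ of $\kappa$.

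This holds when the inputs come from a uniformly ergodic Markov chain that the network does not influence. We set $s=\min\{j\ge1:\xi\rho^j\le1/N\}$, so $s=O(\log N)$.

To measure convergence, let
$$r_{\mathcal C}(W,d)=\max_{W'\in\mathcal C}\{\langle d,W'-W\rangle-\tfrac12\|W'-W\|^2\},$$
and define $r_{\mathcal K}$ likewise. This residual is at least $\frac12\|\Pi_{\mathcal C}(W+d)-W\|^2$, and it equals $\frac12\|d\|^2$ without constraints.

**Definition 5.1 (Equilibrium gap).**
$$\mathcal G(z)=\inf_R\Big\{\Psi(z)-\ell_R(z)+r_{\mathcal C}\big(W,U_R-\nabla f(W)\big)+r_{\mathcal K}\big(M,V_R-\mu M\big)\Big\}.$$

All three terms are nonnegative. A small gap means that some nearly optimal response makes both mean synaptic updates nearly vanish. The gap also controls the usual criteria of minimax optimization, with the envelope smoothed as in Davis and Drusvyatskiy (2019).

**Proposition 5.1 (Envelope functions).** Suppose $W$ is unconstrained and $\mu>0$. Let $\Phi(W)=\max_{M\in\mathcal K}L(W,M)$ and $\hat\Phi(W)=\max_{W'}\{\Phi(W')-\|W'-W\|^2\}$. Then
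$$\tfrac18\|\nabla\hat\Phi(W)\|^2+\Phi(W)-L(W,M)\le\mathcal G(W,M)/\mu .$$

In the theorems and proofs, $\lesssim$ and $O(\cdot)$ hide constants that depend only on $G$. Write
$$\mathcal G_N=\frac1N\sum_{t<N}\mathbb E\,\mathcal G(z_t),\qquad \mathrm{err}=\frac1{\eta_WN}+s\eta_M+\epsilon .$$

**Theorem 5.1.** Suppose Assumptions 5.1–5.4 hold and $W$ is unconstrained.

(a) If $\tau<\mu$, then $\mathcal G_N\lesssim\mathrm{err}+\dfrac{s\eta_W}{\mu-\tau}$.

(b) If $\tau\ge\mu$, then $\mathcal G_N\lesssim\mathrm{err}+\sqrt{s\eta_W}+(\tau-\mu)$.

For a fixed $\tau<\mu$, the choice $\eta_M=(sN)^{-1/2}$ gives
$$\mathcal G_N\lesssim\Big(\frac1\tau+\frac1{\mu-\tau}\Big)\sqrt{\frac sN}+\epsilon.$$
For $\mu=0$ and $N>s$, the choice
$$\delta=(s/N)^{1/3},\qquad\eta_M=\delta/s,\qquad\eta_W=\delta^2/s\tag{2}$$
gives $\mathcal G_N\lesssim\delta+\epsilon$. At the boundary $\tau=\mu>0$, the same $\eta_W$ gives the same order once $\delta\le\mu$.

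*Proof sketch.* Each activity defines an approximate tangent plane to $\Psi$. We average these planes with an exponential rate $\beta$ that appears only in the analysis. The average belongs to a response, so the amount $D_t$ by which it underestimates $\Psi(z_t)$ is nonnegative.

Let $w_t$ and $m_t$ be the deviations of the weights from their own running averages. The update rules express the slope of the averaged plane through the weights and these deviations. Summation by parts then shows that
$$D_t+\Big(\frac\beta{\eta_W}-1\Big)\|w_t\|^2+\Big(\mu-\frac\beta{\eta_M}\Big)\|m_t\|^2$$
is small on average. Both coefficients can be made positive exactly when $\tau<\mu$. Otherwise we take $\beta=\eta_W$ and pay $(\tau-\mu)\|m_t\|^2$. Appendix B has the full proof.

**Extension to Földiák's Rule.** Földiák's network has activities $y\in\{0,1\}^k$, thresholds $\vartheta$, a target rate $\alpha\in(0,1)$, and score $y^\top Wx-\sum_{i<j}M_{ij}y_iy_j-\vartheta^\top y$. Writing $W_i$ for the rows of $W$, its updates are
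$$W_i\leftarrow W_i+\eta_Wy_i(x-W_i),\quad M_{ij}\leftarrow[M_{ij}+\eta_M(y_iy_j-\alpha^2)]_+,\quad\vartheta_i\leftarrow\vartheta_i+\eta_M(y_i-\alpha).\tag{3}$$

The decay of $W_i$ is gated by activity, so (3) is not an instance of Algorithm 1. We measure its gap with dual variable $(M,\vartheta)$ and
$$u=yx^\top,\quad v=\big((y_iy_j-\alpha^2)_{i<j},(y_i-\alpha)_i\big),\quad f=\tfrac\alpha2\|W\|^2,\quad\mu=0.$$
Zero residuals mean that $\mathbb Ey_i=\alpha$, that $W_i=\mathbb E[x\mid y_i=1]$, and that $\mathbb Ey_iy_j\le\alpha^2$ with equality when $M_{ij}>0$. These are the fixed-point conditions of (3).

**Theorem 5.2.** Suppose the inputs are bounded and Assumptions 5.1 and 5.4 hold. Then rule (3) satisfies Assumption 5.3, with $G$ depending only on $k$, $\alpha$, the input bound and the initial weights. With the rates (2),
$$\mathcal G_N\lesssim(s/N)^{1/3}+\epsilon .$$

**Extension to Constrained Hebbian Weights.** The correlation game also projects $W$. The primal problem then involves a difference of two nonsmooth convex functions, and we choose $\beta$ among logarithmically many scales.

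**Theorem 5.3.** Suppose Assumptions 5.1–5.4 hold, with arbitrary $\mathcal C$ and $\mathcal K$. With $N>s$, the rates (2) and $\epsilon\le\delta$,
$$\mathcal G_N\lesssim1/\log(N/s).$$

## 6 Tightness Results

Two explicit periodic orbits show that the floor in Theorem 5.1(b) and the slowdown in Theorem 5.3 are real. Both use a constant input and $\epsilon=0$.

**Proposition 6.1.** For every $0\le\mu<\tau\le1$ there is a two-neuron network with unconstrained weights and the following property. For all learning rates of ratio $\tau$, some trajectory satisfies Assumption 5.3 with $G=2$ and has $\mathcal G(z_t)\ge(\tau-\mu)/24$ for all $t$.

So at a fixed ratio, letting $N\to\infty$ with $s\eta_M\to0$ and $\eta_WN\to\infty$, the worst-case limiting gap has order $\max\{\tau-\mu,0\}$.

**Proposition 6.2.** Let $\eta_W\le1/16$ and $\eta_W\le\eta_M\le1$. There is an instance with $f=0$, $\mu=0$, $G=4$ and $\mathcal C$ a product of discs, on which some trajectory has $\mathcal G(z_t)\ge c/\log^4(1/\eta_W)$ for all $t$. The constant $c>0$ is universal.

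Hence no bound that depends only on $G$ can replace the rate in Theorem 5.3 by a negative power of $N$.

## 7 Conclusion and Future Works

We proved finite-sample convergence of online Hebbian/anti-Hebbian learning with nonlinear neurons and Markovian inputs. A fixed ratio of learning rates suffices for the whole class exactly when $\tau\le\mu$. A vanishing ratio handles Földiák's rule and the correlation game.

We do not claim that the exponents $1/2$ and $1/3$ are optimal. It remains open whether sign constraints alone allow a polynomial rate. Unbounded activities, and neural dynamics that reach only local maxima, are also not covered.

## A Notations and auxiliary lemmas

### A.1 Notations

We may assume $f(0)=0$. We may also assume $\eta_WN\ge1$, because $\mathcal G(z_t)\lesssim1$ always holds. For a sequence $X_t$, write $\Delta X_t=X_{t+1}-X_t$ and $\operatorname{Av}X_t=\frac1N\sum_{t<N}\mathbb EX_t$.

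Fix $\beta\in[\eta_W,1]$ and let $\gamma=1-\beta$. The running average of a sequence is
$$\bar X_0=X_0,\qquad\bar X_{t+1}=\gamma\bar X_t+\beta X_t .$$
Let $\omega_t=(w_t,m_t)=z_t-\bar z_t$. Then $\omega_0=0$, and by induction
$$\omega_{t+1}=\gamma\omega_t+\Delta z_t,\qquad\overline{\Delta z}_t=\beta\omega_t+\gamma^t\Delta z_0.\tag{4}$$
We have $\|\Delta W_t\|\lesssim\eta_W$, $\|\Delta z_t\|\lesssim\eta_M$ and $\|\omega_t\|\lesssim1$. Since $\beta\|\omega_t\|\le\max_j\|\Delta z_j\|$, also $\|\Delta\omega_t\|\lesssim\eta_M$. Put
$$X_W=\operatorname{Av}\|w_t\|^2,\quad X_M=\operatorname{Av}\|m_t\|^2,\quad c_W=\frac\beta{\eta_W}-1,\quad c_M=\mu-\frac\beta{\eta_M}.$$

For $t\ge s$, let $R_t(\cdot\mid x)$ be the conditional law of $y_t$ given $\mathcal F_{t-s}$ and $x_t=x$. It is an $\mathcal F_{t-s}$-measurable response. For $t<s$, let $R_t$ be any fixed response. Define
$$\hat\ell_t=\ell_{x_t,y_t},\qquad\ell_t=\ell_{R_t},\qquad n_t=\hat\ell_t-\ell_t,\qquad e_t=\nabla n_t.$$

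### A.2 Bounded weights

**Lemma A.1.** Suppose $\|u\|,\|v\|,|\phi|\le G_0$ and Assumptions 5.1 and 5.2 hold. The following bounds are uniform in $t$ and in the learning rates.

(i) $W_t$ is bounded if $\mathcal C$ is bounded or $f$ is strongly convex. $M_t$ is bounded if $\mathcal K$ is bounded or $\mu>0$.

(ii) Let $\mu=0$ and $0\in\mathcal K$, and suppose $W_t$ is bounded. If some $c_0>0$ satisfies $\min_y\langle M,v(x,y)\rangle\le-c_0\|M\|$ for all $x$ and all $M\in\mathcal K$, then $M_t$ is bounded.

*Proof.* (i) If $f$ is $a$-strongly convex, the map $W\mapsto\Pi_{\mathcal C}(W-\eta_W\nabla f(W))$ is a $(1-a\eta_W)$-contraction that fixes the constrained minimizer $W^*$. Hence $\|W_t-W^*\|\le\max\{\|W_0-W^*\|,G_0/a\}$. The same argument applies to $M$.

(ii) Let $B$ bound $\|W_t\|$, and put $C_0=2G_0(B+1)+1$. Comparing $y_t$ with the activity in the hypothesis gives $\langle M_t,v(x_t,y_t)\rangle\le C_0-c_0\|M_t\|$. Therefore
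$$\|M_{t+1}\|^2\le\|M_t\|^2+2\eta_M(C_0-c_0\|M_t\|)+\eta_M^2G_0^2.$$
The norm cannot increase when it exceeds $(C_0+G_0^2)/c_0$, and one step changes it by at most $G_0$. ∎

In the correlation game, the activity $y=0$ verifies (ii) with $c_0=\frac12\min_{ij}\Sigma_{ij}$.

### A.3 Markovian sampling

**Lemma A.2.** (i) Let $Z_t$ be adapted to $(\mathcal F_t)$, with $\|Z_t\|\lesssim1$ and $\|\Delta Z_t\|\lesssim\eta_M$. Then $\operatorname{Av}n_t(Z_t)$, $\operatorname{Av}\langle e_t,Z_t\rangle$ and $\operatorname{Av}[\psi(Z_t,x_t)-\Psi(Z_t)]$ are all $O(s\eta_M)$.

(ii) $\mathbb E\|\bar e_t-\gamma^te_0\|^2\lesssim s\beta$.

*Proof.* For $t\ge s$, the law of $(x_t,y_t)$ given $\mathcal F_{t-s}$ is within total variation $1/N$ of $\kappa(dx)R_t(dy\mid x)$. So the coefficients of $\mathbb E[n_t\mid\mathcal F_{t-s}]$ have norm $O(1/N)$.

(i) Replacing $Z_t$ by $Z_{t-s}$ changes each expression by $O(s\eta_M)$. After this replacement, each conditional mean is $O(1/N)$. The first $s$ indices contribute $O(s/N)$, and $1/N\le\eta_M$.

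(ii) The vector equals $\sum_{j<t}\beta\gamma^{t-1-j}e_j$. Its weights are at most $\beta$ and sum to at most $1$. Moreover, $\mathbb E\langle e_i,e_j\rangle$ is $O(1)$ for $|i-j|<s$ and $O(1/N)$ otherwise. Expand the square and use $1/N\le\beta$. ∎

### A.4 Summation by parts

**Lemma A.3.** Let $\lambda_t$ be affine functions whose slopes and intercepts are $O(1)$, and let $\|\chi\|\lesssim1$. Then
$$\operatorname{Av}(\lambda_t-\bar\lambda_t)(z_t)=-\frac1\beta\operatorname{Av}\langle\nabla\bar\lambda_{t+1}-\gamma^{t+1}\chi,\Delta z_t\rangle+O\Big(\frac1{\beta N}\Big).$$

*Proof.* The functions $\Lambda_t=\bar\lambda_t-\gamma^t\langle\chi,\cdot\rangle$ satisfy $\Lambda_{t+1}=\gamma\Lambda_t+\beta\lambda_t$. Thus
$$\beta(\lambda_t-\Lambda_t)(z_t)=\Lambda_{t+1}(z_{t+1})-\Lambda_t(z_t)-\langle\nabla\Lambda_{t+1},\Delta z_t\rangle.$$
Sum over $t$ and use $\sum_t\gamma^t\le1/\beta$. ∎

### A.5 Proof of Proposition 5.1

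Fix a response $R$ and a feasible displacement $d=(d_W,d_M)$. Using $\Psi\ge\ell_R$ and the smoothness of $f$,
$$L(z+d)-L(z)-\|d_W\|^2\le\Psi(z)-\ell_R(z)+\langle\nabla f(W)-U_R,d_W\rangle-\tfrac12\|d_W\|^2+\langle V_R-\mu M,d_M\rangle-\tfrac\mu2\|d_M\|^2.$$
The terms in $d_W$ are at most $\frac12\|U_R-\nabla f(W)\|^2$. Since $M+\mu d_M\in\mathcal K$, the terms in $d_M$ are at most $r_{\mathcal K}(M,V_R-\mu M)/\mu$. Maximizing over $d$ and minimizing over $R$ gives $\hat\Phi(W)-L(z)\le\mathcal G(z)/\mu$.

The function $L-\frac12\|W\|^2$ is jointly concave, so $\Phi-\frac12\|\cdot\|^2$ is concave. The problem defining $\hat\Phi$ is therefore $1$-strongly concave. Its maximizer $\hat W$ satisfies $\nabla\hat\Phi(W)=2(\hat W-W)$ and $\hat\Phi(W)-\Phi(W)\ge\frac12\|\hat W-W\|^2$. ∎

## B Convergence analysis for the unconstrained case

The two lemmas below allow a general $\mathcal C$, since Appendix D uses them too. Write the updates as
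$$\Delta W_t=\eta_W\big(u(x_t,y_t)-\nabla f(W_t)-p_t\big),\qquad\Delta M_t=\eta_M\big(v(x_t,y_t)-\mu M_t-q_t\big).$$
Here $p_t$ is normal to $\mathcal C$ at $W_{t+1}$, $q_t$ is normal to $\mathcal K$ at $M_{t+1}$, and both are $O(1)$. The affine functions
$$P_t(W)=\langle p_t,W-W_{t+1}\rangle,\qquad Q_t(M)=\langle q_t,M-M_{t+1}\rangle$$
are nonpositive on $\mathcal C$ and $\mathcal K$, respectively.

The function $g=\frac12\|\cdot\|^2-f$ is convex with a $1$-Lipschitz gradient. Let $T_t$ be its tangent plane at $W_t$, and set
$$\lambda_t=\hat\ell_t+T_t+Q_t-P_t.$$
The updates say that $\nabla\lambda_t=(W_t+\Delta W_t/\eta_W,\ -\mu M_t-\Delta M_t/\eta_M)$. With $\chi=(\Delta W_0/\eta_W,-\Delta M_0/\eta_M)$, equation (4) gives
$$\nabla\bar\lambda_t-\gamma^t\chi=\Big(\bar W_t+\frac\beta{\eta_W}w_t,\ -\mu\bar M_t-\frac\beta{\eta_M}m_t\Big)=(W_t+c_Ww_t,\ -\mu M_t+c_Mm_t).\tag{5}$$

Finally, define
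$$D_t=[\Psi(z_t)-\bar\ell_t(z_t)]+[g(W_t)-\bar T_t(W_t)]+[-\bar Q_t(M_t)],\qquad Y_t=-\bar P_t(W_t).$$
Each bracket is nonnegative, and so is $Y_t$.

### B.1 The main inequality

**Lemma B.1.** For a constant $C$ depending only on $G$,
$$\operatorname{Av}D_t+\big(1-\tfrac\beta2\big)(c_WX_W+c_MX_M)\le\operatorname{Av}Y_t+C\Big(\mathrm{err}+\sqrt{s\beta(X_W+X_M)}\Big).$$

*Proof.* Squaring $\gamma w_t=w_{t+1}-\Delta W_t$ gives
$$\langle w_{t+1},\Delta W_t\rangle=\tfrac12\Delta\|w_t\|^2+\beta\big(1-\tfrac\beta2\big)\|w_t\|^2+\tfrac12\|\Delta W_t\|^2.$$
Subtract this from $\langle W_{t+1},\Delta W_t\rangle=\frac12\Delta\|W_t\|^2+\frac12\|\Delta W_t\|^2$ to get
$$\langle\bar W_{t+1},\Delta W_t\rangle=\tfrac12\Delta\big(\|W_t\|^2-\|w_t\|^2\big)-\beta\big(1-\tfrac\beta2\big)\|w_t\|^2.$$
The same identities hold for $M$. Insert them into Lemma A.3, using the middle expression in (5). The differences telescope, leaving
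$$\operatorname{Av}(\lambda_t-\bar\lambda_t)(z_t)=-\big(1-\tfrac\beta2\big)(c_WX_W+c_MX_M)+O\Big(\frac1{\eta_WN}+\eta_M\Big).\tag{6}$$

On the other hand, $P_t(W_t)$ and $Q_t(M_t)$ are $O(\eta_M)$, so
$$(\lambda_t-\bar\lambda_t)(z_t)=D_t-Y_t+[\hat\ell_t(z_t)-\Psi(z_t)]-\bar n_t(z_t)+O(\eta_M).\tag{7}$$
By Assumption 5.1 and Lemma A.2(i), the average of the bracket is at least $-\epsilon-O(s\eta_M)$.

It remains to bound $\operatorname{Av}\bar n_t(z_t)$. Lemma A.3 with $\chi=0$ and Lemma A.2(i) give
$$\operatorname{Av}\bar n_t(z_t)=\tfrac1\beta\operatorname{Av}\langle\bar e_{t+1},\Delta z_t\rangle+O(\mathrm{err}).$$
By (4),
$$\langle\bar e_{t+1},\Delta z_t\rangle=\langle\bar e_{t+1},\omega_{t+1}\rangle-\gamma^2\langle\bar e_t,\omega_t\rangle-\gamma\beta\langle e_t,\omega_t\rangle.$$
Hence
$$\operatorname{Av}\bar n_t(z_t)=(2-\beta)\operatorname{Av}\langle\bar e_t,\omega_t\rangle-\gamma\operatorname{Av}\langle e_t,\omega_t\rangle+O(\mathrm{err}).$$
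The second term is $O(s\eta_M)$ by Lemma A.2(i). In the first term, the part $\gamma^te_0$ of $\bar e_t$ contributes $O(1/(\beta N))$. The rest contributes $O(\sqrt{s\beta(X_W+X_M)})$, by Lemma A.2(ii) and Cauchy–Schwarz. Combining these bounds with (6) and (7) proves the lemma. ∎

### B.2 From averages to the gap

**Lemma B.2.** $\mathcal G_N\lesssim\operatorname{Av}D_t+\operatorname{Av}Y_t+c_W^2X_W+c_M^2X_M+s\beta+\dfrac1{\beta N}$.

*Proof.* Use the mixture $R=\bar R_t$ in Definition 5.1, so that $\ell_R=\bar\ell_t$. Write $e_t=(e_t^W,e_t^M)$. The last expression in (5) gives
$$U_R-\nabla f(W_t)=\bar p_t+c_Ww_t-\bar e^W_t+\nabla(g-\bar T_t)(W_t)+O(\gamma^t),$$
$$V_R-\mu M_t=\bar q_t-c_Mm_t+\bar e^M_t+O(\gamma^t).$$

For $W'\in\mathcal C$ we have $\langle\bar p_t,W'-W_t\rangle=\bar P_t(W')-\bar P_t(W_t)\le Y_t$. So for every vector $d$,
$$r_{\mathcal C}(W_t,\bar p_t+d)\le Y_t+\tfrac12\|d\|^2.$$
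In the same way, $r_{\mathcal K}(M_t,\bar q_t+d)\le-\bar Q_t(M_t)+\frac12\|d\|^2$.

The function $g-\bar T_t$ is nonnegative with a $1$-Lipschitz gradient, so $\|\nabla(g-\bar T_t)(W_t)\|^2\le2(g-\bar T_t)(W_t)$. Average over $t$ and apply Lemma A.2(ii). ∎

### B.3 Proof of Theorem 5.1

Here $p_t=0$, so $Y_t=0$. Let $X=X_W+X_M$.

(a) Put $a=\mu-\tau\in(0,1]$ and choose $\beta=(1+a/2)\eta_W$. Then $c_W=a/2$ and $c_M=a-\tau a/2\in[a/2,a]$. In particular $\beta\le\mu\eta_M\le1$. Lemma B.1 and Young's inequality give
$$\operatorname{Av}D_t+\frac a4X\le C\,\mathrm{err}+\frac a8X+\frac{2C^2s\beta}a.$$
Since $c_W^2X_W+c_M^2X_M\le aX$, Lemma B.2 gives the claim.

(b) Choose $\beta=\eta_W$, so that $c_W=0$ and $c_M=-(\tau-\mu)$. Since $X\lesssim1$, Lemma B.1 gives $\operatorname{Av}D_t\lesssim\mathrm{err}+\sqrt{s\eta_W}+(\tau-\mu)$. Apply Lemma B.2. ∎

## C Extension to Földiák's rule

*Proof of Theorem 5.2.* Each row of $W_t$ is a convex combination of its initial value and past inputs, so $W_t$ is bounded.

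For $(M,\vartheta)\ne0$, the function $y\mapsto\langle(M,\vartheta),v(y)\rangle$ is a nonzero multilinear polynomial. Its mean under independent Bernoulli($\alpha$) activities is zero, so its minimum over $\{0,1\}^k$ is negative. By homogeneity and compactness of the unit sphere, the hypothesis of Lemma A.1(ii) holds. The proof of that part uses only the dual update, so it applies here. This verifies Assumption 5.3.

Let $\operatorname{Diag}$ turn a vector into a diagonal matrix. The feedforward rule reads
$$\Delta W_t=\eta_W\big(y_tx_t^\top-\alpha W_t+b_t\big),\qquad b_t=-\operatorname{Diag}(\Delta\vartheta_t)W_t/\eta_M,$$
and $\|b_t\|\lesssim1$. Take $\beta=\eta_W$. The sequence $j\mapsto\beta\gamma^{t-1-j}W_j$, $0\le j<t$, has supremum and total variation $O(\eta_W)$. Since $\vartheta_j$ is bounded, summation by parts gives
$$\|\bar b_t\|\lesssim\gamma^t+\tau.\tag{8}$$

Add the affine function $S_t(W)=\langle b_t,W-W_t\rangle$ to $\lambda_t$. Then (5) and (6) hold unchanged. Equation (7) gains the term $-\bar S_t(W_t)$, and the formula for $U_R-\nabla f(W_t)$ gains $-\bar b_t$.

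By Lemma A.3 and (8),
$$|\operatorname{Av}\bar S_t(W_t)|\lesssim\operatorname{Av}\|\bar b_{t+1}\|+\frac1{\eta_WN}\lesssim\tau+\frac1{\eta_WN}.$$
The same bound holds for $\operatorname{Av}\|\bar b_t\|^2$. The proof of Theorem 5.1(b) therefore gives $\mathcal G_N\lesssim\mathrm{err}+\sqrt{s\eta_W}+\tau$. Substitute (2). ∎

## D Convergence analysis for the constrained case

*Proof of Theorem 5.3.* Let $J=\lfloor\frac18\log_2(1/\delta)\rfloor$. We may assume $J\ge1$, since otherwise the claim follows from $\mathcal G_N\lesssim1$. For $J\le j\le2J$, put $\beta_j=2^j\eta_W$ and $\gamma_j=1-\beta_j$. Then $\beta_j\le1$ and $4^j\delta\le\sqrt\delta$.

At $\beta=\beta_j$ we have $c_W\ge2^{j-1}$, $c_M\ge-2^j\delta$, $\mathrm{err}\le3\delta$ and $\sqrt{s\beta}\le2^j\delta$. Lemma B.1 gives
$$\operatorname{Av}D_t+2^jX_W+\max\{c_M,0\}X_M\lesssim\operatorname{Av}Y_t+2^j\delta.\tag{9}$$

**Step 1: energies.** Let $d_t=\Delta W_t/\eta_W$. Extend $d$ and $p$ by zero outside $0\le t<N$, and view them as elements of $\ell^2(\mathbb Z)$. Define
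$$(H_jd)_t=\sum_{i\ge0}\beta_j\gamma_j^id_{t-i},\qquad\mathcal E_j=\frac1N\mathbb E\|H_jd\|_{\ell^2}^2\lesssim1.$$
By (4), $(H_jd)_t=2^jw_{t+1}$ for $0\le t<N$. From $t=N-1$ on, this sequence decays geometrically from a value that is $O(1)$. Thus, at $\beta=\beta_j$,
$$4^jX_W\le\mathcal E_j\le4^jX_W+O(\delta).\tag{10}$$

The Fourier multiplier of $H_j$ is $h_j(\theta)=\beta_j/(1-\gamma_je^{-\mathrm i\theta})$. Put $a_j=\gamma_j(2-2\cos\theta)/\beta_j^2$, and note that $a_{j+1}\le a_j/4$. Using $\sin^2\theta\le2-2\cos\theta$,
$$|h_j|^2=\frac1{1+a_j},\qquad|2\operatorname{Im}h_j|^2\le\frac{4a_j}{(1+a_j)^2}\le6\big(|h_{j+1}|^2-|h_j|^2\big).$$
By Plancherel's theorem, $\mathcal E_j$ is nondecreasing, and for $j<2J$,
$$\tfrac1N\mathbb E\|(H_j-H_j^*)d\|_{\ell^2}^2\le6(\mathcal E_{j+1}-\mathcal E_j).\tag{11}$$

**Step 2: the projection term.** Apply Lemma A.3 to $P_t$ with $\chi=(p_0,0)$. Since $P_t(W_t)=O(\eta_W)$,
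$$\operatorname{Av}Y_t=-\frac{2^{-j}}N\mathbb E\langle p,H_j^*d\rangle_{\ell^2}+O(\delta).$$
Because $\bar W_{t+1}\in\mathcal C$, we have $\langle p_t,(H_jd)_t\rangle=2^j\langle p_t,W_{t+1}-\bar W_{t+1}\rangle\ge0$. Therefore $-\langle p,H_j^*d\rangle\le\langle p,(H_j-H_j^*)d\rangle$. Cauchy–Schwarz and (11) give
$$\operatorname{Av}Y_t\lesssim2^{-j}\sqrt{\mathcal E_{j+1}-\mathcal E_j}+\delta.\tag{12}$$

**Step 3: recursion over scales.** By (9), (10) and (12), there is a constant $C$ with
$$\mathcal E_j\le C\big(\sqrt{\mathcal E_{j+1}-\mathcal E_j}+\sqrt\delta\big)\qquad(J\le j<2J).$$
If $\mathcal E_J\le2C\sqrt\delta$, then $\mathcal E_J\lesssim1/J$. Otherwise, monotonicity gives $\mathcal E_{j+1}\ge\mathcal E_j+\mathcal E_j^2/(4C^2)$ for all these $j$, and hence
$$\frac1{\mathcal E_j}-\frac1{\mathcal E_{j+1}}\ge\frac1{4C^2+\mathcal E_j}\gtrsim1.$$
Summing over $j$ again yields $\mathcal E_J\lesssim1/J$.

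**Step 4: conclusion.** Apply Lemma B.2 at $\beta=\beta_J$. By (10), $c_W^2X_W\le\mathcal E_J\lesssim1/J$. By (12) and (9), $\operatorname{Av}Y_t$ and $\operatorname{Av}D_t$ are $O(2^{-J})$. So is $c_M^2X_M$: use (9) if $0\le c_M\le1$, and $|c_M|\le2^J\delta$ otherwise. The last two terms of Lemma B.2 are $O(\delta)$. Thus $\mathcal G_N\lesssim1/J$. ∎

## E More details on the tightness results

We identify $\mathbb R^2$ with $\mathbb C$. In both examples $\phi=0$ and $M$ is unconstrained.

### E.1 Proof of Proposition 6.1

Put $\theta=\mu/\tau<1$ and $\alpha^2=2\tau/(1+\theta^2)\in[\tau,2]$. Let $\mathcal Y$ be the unit disc, with $u=\alpha y$, $v=\tau y$ and $f=\frac12|W|^2$. This is a pair of neurons with constant input $\alpha$ and adaptive thresholds.

Write $h=\eta_W$, and choose $\zeta$ on the unit circle with
$$\sigma:=|\zeta-1|^2=\frac{h^2}{1+h\frac{1-\theta}{1+\theta}}\in[h^2/2,h^2].$$
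Let $A=\zeta-1+h$ and $B=\zeta-1+\theta h$. Then
$$|A|^2=h^2+(1-h)\sigma\in[h^2,2h^2],\qquad|B|^2=\theta^2h^2+(1-\theta h)\sigma=\tfrac{1+\theta^2}2|A|^2.$$
In particular, $\alpha^2/|A|^2=\tau/|B|^2$.

The sequences $y_t=\zeta^t$, $W_t=\alpha hy_t/A$ and $M_t=hy_t/B$ satisfy both updates and are bounded by $2$. Moreover,
$$\alpha W_t-\tau M_t=\nu y_t,\qquad\nu=\frac{\alpha^2h^2(1-\theta)}{|A|^2}\in\Big[\frac{\tau-\mu}2,\alpha^2\Big].$$
So $y_t$ is the unique maximizer of the score, and this is a trajectory of Algorithm 1.

By rotation invariance it suffices to bound the gap at $t=0$. For a response with mean activity $y$, the first two terms of the gap equal
$$\nu(1-\operatorname{Re}y)+\frac{\alpha^2}2|y-h/A|^2.$$
On the disc, $1-\operatorname{Re}y\ge\frac12|1-y|^2$. The sum is therefore at least
$$\frac\nu4|1-h/A|^2=\frac{\nu\sigma}{4|A|^2}\ge\frac\nu{12}\ge\frac{\tau-\mu}{24}.\qquad∎$$

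### E.2 Proof of Proposition 6.2

**Construction.** Let $J=\lfloor\log_2(1/\eta_W)\rfloor\ge4$, $T=2^J$, $b=J^{-1/2}$ and $\sigma=b/(10J)$. For $2\le j\le J$, put
$$\zeta_j=e^{2\pi\mathrm i/2^j},\qquad a_j=\sigma\eta_W/|\zeta_j-1|.$$
Let $\mathcal C=\prod_j\{|W_j|\le a_j\}$ and $\mathcal Y=\mathbb Z/T\mathbb Z$. Define
$$W_{t,j}=a_j\zeta_j^t,\qquad d_t=\Delta W_t/\eta_W,\qquad u(y)_j=d_{y,j}+b\zeta_j^{y+1}.$$
Then $|d_{t,j}|=\sigma$.

Let $v(y)\in\mathbb R^{16}$ be the basis vector indexed by $y\bmod16$, minus $\frac1{16}\mathbf 1$. For $0\le n<16$, let coordinate $(t+n)\bmod16$ of $M_t$ equal $\eta_Mn/16$. With $y_t=t\bmod T$, both updates hold, and all relevant norms are at most $4$.

**The activity is optimal.** By symmetry, take $t=0$. Write $|n|$ for the distance from $n$ to $T\mathbb Z$, and let $F(n)=\sum_ja_j(1-\operatorname{Re}\zeta_j^n)$. The score of activity $0$ exceeds that of activity $n$ by
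$$\Gamma(n)=b\,[F(n+1)-F(1)]+\langle W_0,d_0-d_n\rangle+\eta_M\frac{n\bmod16}{16}.$$

We have $F(1)=\frac12\sigma\eta_W\sum_j|\zeta_j-1|\le\frac\pi2\sigma\eta_W$. For $|n|\ge1$, choose $j$ with $2^{j-2}\le|n|\le2^{j-1}$. Then $\operatorname{Re}\zeta_j^n\le0$, so $F(n)\ge a_j\ge\sigma\eta_W|n|/\pi$. Also,
$$|\langle W_0,d_0-d_n\rangle|\le J\sigma^2\eta_W|n|=b\sigma\eta_W|n|/10.$$
Together these give
$$\Gamma(n)\ge b\sigma\eta_W\Big(\frac{|n|}\pi-2-\frac{|n|}{10}\Big)+\eta_M\frac{n\bmod16}{16}.$$
For $0<|n|<16$, the last term is at least $\eta_W/16\ge2b\sigma\eta_W$. For $|n|\ge16$, we have $2\le|n|/8$. In both cases $\Gamma(n)\ge b\sigma\eta_W|n|/12$. So $y_t$ is the unique maximizer.

**The gap.** Let $R$ be a response, and put $\iota=\eta_W\mathbb E_{n\sim R}|n|$. If $\iota>\sigma/(80b)$, then $\Psi(z_0)-\ell_R(z_0)\ge\sigma^2/960$.

Otherwise, let $U$ be coordinate $J$ of $U_R$. Since $|u(0)_J|\le2b$ and $1/T<2\eta_W$,
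$$|U-u(0)_J|\le8\pi b\iota\le0.4\sigma.$$
As $\operatorname{Im}u(0)_J\ge\sigma\cos(\pi/T)\ge0.9\sigma$, we get $\operatorname{Im}U\ge\sigma/2$. We also have $|U|+a_J\le3b$ and $a_J\ge\sigma/(4\pi)$.

Rotate coordinate $J$ of $W_0$ by the angle $\varphi=\sigma/(12b)$. This feasible move shows that
$$r_{\mathcal C}(W_0,U_R)\ge a_J\Big(\frac\sigma2\sin\varphi-\frac{3b}2\varphi^2\Big)\ge\frac{a_J\sigma^2}{96b}.$$
In both cases the expression in Definition 5.1 is at least a universal constant times $\sigma^3/b=10^{-3}J^{-4}$. ∎
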